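# A Computational Threshold for Distance Dependent Chinese Restaurant Processes with Finitely Many Dishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the posterior of a distance dependent Chinese restaurant process can be sampled efficiently, for base measures with finite support. Let $a$ be the concentration parameter times the smallest mass of the base measure. Let $\Delta$ bound the total weight of a customer's links to others, each weight being at most one. For symmetric distances with bounded crowding, a local condition satisfied by the usual decay functions in fixed dimension, we prove that the Gibbs sampler of Blei and Frazier mixes in polynomial time on every data set once $a\ge C\Delta^{2/3}$. The exponent is optimal for this class. For large $\Delta$ and $a\le c\Delta^{2/3}$, networks of bounded crowding admit no polynomial-time sampler unless NP = RP, already for a two-word language model with missing words. Without the crowding condition, $a\ge C\Delta^{3/4}$ suffices for symmetric distances and each fixed $\Delta$. For time-ordered data with window, exponential or logistic decay, $a\ge C(\Delta\log 2\Delta)^{2/3}$ suffices.

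## 1 Introduction

The distance dependent Chinese restaurant process (CRP) of Blei and Frazier (2011) is a prior for clustering data that come with times, locations or network positions. Every customer links to itself or to another customer, preferring those nearby, and the connected components form the tables. The model has been applied to text, citation networks and image segmentation (Ghosh et al., 2011).

Much of its appeal is computational. One Gibbs sampler, which redraws a single link at a time, serves for all distances and likelihoods. The evidence that it converges quickly, however, is experimental. Blei and Frazier also point out that their model generally lacks marginal invariance, so that missing observations lead to ratios of normalizing constants. This leaves two questions. When does their sampler work? When it fails, could another algorithm succeed?

In this paper we answer both questions, up to a constant factor in the concentration parameter $\alpha$, for $K$ equally likely dishes and symmetric distances of bounded crowding. If the weighted degree is at most $\Delta$, worst-case inference changes from intractable to tractable at

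$$\alpha\asymp K\Delta^{2/3}\qquad(\Delta\to\infty).$$

Above the threshold the original sampler mixes in polynomial time, with no assumption on the data. Below it, no algorithm samples in polynomial time unless NP = RP. For fixed $K$, the tractable region includes models in which only a fraction of order $\Delta^{-1/3}$ of the customers link to themselves.

The key is a cancellation. Customers who share a dish attract each other, because one can link to the other. They also repel each other, because they compete for the links of third customers. Together with entropy, these effects form a perfect square up to a small error. Directed cycles of links contribute a further term, whose main part has the favorable sign. The hardness proof exploits a fluctuation effect of the same order as the error.

**Related work.** We know of no earlier mixing-time bound or sampling hardness result for non-exchangeable distance dependent CRP mixtures. For exchangeable mixtures, Tosh and Dasgupta (2014) give slow-mixing examples, and Ascolani et al. (2025) give comparisons and scaling limits. Sontag and Roy (2011) prove hardness for topic models with small Dirichlet parameters. The model for our dichotomy is the hard-core threshold of Weitz (2006) and Sly (2010).

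Dobrushin's condition and its spectral refinement (Leake and Oveis Gharan, 2025) replace each interaction by its worst-case size. In our setting each of $\Delta$ neighbors can have influence of order $K/\alpha$, so these conditions need $\alpha$ of order $K\Delta$.

We instead use the discrete Bochner method of Boudou et al. (2006). Recent versions that exploit the signs of interactions include Wang (2026) and Schiller (2026). Our Proposition 1 plays the role of Wang's two-spin estimate. Our matrix $M$ is a relative of the field-independent dependency matrix of Chen et al. (2025), with deletions in place of insertions. We also use the cycle expansions of Viennot (1986), the correspondence between links and bicircular matroids used by Guo and Jerrum (2018), and the theory of log-concave polynomials (Anari et al., 2019; Brändén and Huh, 2020).

Section 2 describes the model. Section 3 states the mixing theorems, and Section 4 states the hardness theorem and the threshold. The appendices contain the proofs. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

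## 2 Distance dependent CRPs with finitely many dishes

There are $N$ customers, distances $d_{ij}$ and a decay function $f$. Put $f_{ij}=f(d_{ij})$ for $i\ne j$ and $f_{ii}=0$. Under the prior, the links $\mathbf c=(c_1,\dots,c_N)$ are independent. Customer $i$ chooses $c_i=i$ with weight $\alpha$ and $c_i=j\neq i$ with weight $f_{ij}$. Scaling $f$ and $\alpha$ together changes nothing, so we assume

$$0\le f_{ij}\le1,\qquad \sum_j f_{ij}\le\Delta,\qquad \Delta\ge1 .$$

**Decay functions.** Distances are *symmetric* if $d_{ij}=d_{ji}$. They are *sequential* if there are times $t_1\le\dots\le t_N$ with $d_{ij}=t_i-t_j$ for $j<i$, and $f_{ij}=0$ for $j>i$. A decay function is *regular* if, for some $\tau>0$,

$$\tfrac14\,1[d<\tau]\le f(d)\le 4e^{-d/\tau}.$$

The window decay $1[d<\tau]$ and the exponential decay $e^{-d/\tau}$ are regular. So is the logistic decay $1/(1+e^{d-b})$ with $b\ge0$, taking $\tau=1+b$.

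**Mixture and language modeling.** Each table draws a dish $k\in\{1,\dots,K\}$ with probability $q_k>0$. Observation $x_i$ has likelihood $\ell_i(k)\ge0$ under dish $k$. These numbers are arbitrary, provided no $\ell_i$ vanishes identically. The posterior is

$$\pi(\mathbf c)\propto\prod_{i:c_i=i}\alpha\prod_{i:c_i\ne i}f_{ic_i}\prod_{\text{tables }T}\Big(\sum_kq_k\prod_{i\in T}\ell_i(k)\Big).\tag{1}$$

In the language model the dishes are words. An observed word has $\ell_i(k)=1[k=x_i]$, and a missing word has $\ell_i\equiv1$. We write

$$a=\alpha\min_kq_k,\qquad L=1+\Delta/a .$$

**Crowding.** The *crowding* is

$$\kappa=1+\max_{S\subseteq\{1,\dots,N\}}\ \max_{i\in S}\ \sum_{v\in S}\frac{f_{vi}}{a+\sum_{j\in S}f_{vj}} .$$

The sum is the expected number of links into $i$ when only $S$ is present and self-links have weight $a$. Three bounds are useful.

- All symmetric distances have $\kappa\le L$.
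- If $(f_{ij})$ is the adjacency matrix of a graph whose neighborhoods are each covered by $r$ cliques, then $\kappa\le1+r$. Each clique contributes at most one.
- For Euclidean distances in $\mathbb R^d$, a regular decay and $a\ge1$, the crowding is bounded in terms of $d$ alone. Cut space into congruent cubes of diameter $\tau/2$. The reciprocals of the denominators sum to at most $4$ in each cube, and the numerators decay exponentially.

## 3 Posterior inference above the threshold

One step of the Gibbs sampler chooses a uniform customer $i$ and redraws $c_i$ from $\pi(c_i\mid\mathbf c_{-i})$. This is the random-scan form of the sampler of Blei and Frazier. Its relaxation time $t_{\rm rel}$ is the least number such that

$$\operatorname{Var}_\pi F\le\frac{t_{\rm rel}}N\sum_i\mathbb E_\pi\operatorname{Var}(F\mid\mathbf c_{-i})\quad\text{for all }F .$$

**Theorem 1.** *Suppose the distances are symmetric and $a\ge1000\,\kappa L^2$. Then, for all likelihoods in (1),*
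$$t_{\rm rel}\le90\,e^{2\kappa}L^5N^3 .$$
*The hypothesis holds if $a\ge C\kappa^{1/3}\Delta^{2/3}$. It also holds if $a\ge C\Delta^{3/4}$.*

**Theorem 2.** *Suppose the distances are sequential, the decay is regular, and $a\ge C(\Delta\log2\Delta)^{2/3}$. Then $t_{\rm rel}\le(2L)^CN$ for all likelihoods in (1).*

The state in which everyone links to itself has posterior probability at least $(a/(\alpha+\Delta))^N$. Indeed, its likelihood is at least $\prod_i(\min_kq_k\max_k\ell_i(k))$, and no state has likelihood above $\prod_i\max_k\ell_i(k)$. The transition operator is positive semidefinite. Started from this state, the sampler is therefore within total variation distance $\epsilon$ of $\pi$ after

$$t_{\rm rel}\Big(N\log\frac{\alpha+\Delta}{a}+\log\frac1\epsilon\Big)$$

steps. This bound does not involve the data.

**The source of the exponent.** Let $Q$ be the matrix of link probabilities among customers sharing a dish. For bounded crowding, Appendix A reduces mixing to the positivity of

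$$\|(I-Q)h\|^2-O(1/a)\,\|h\|^2 .$$

With symmetric distances the first term is at least $L^{-2}\|h\|^2$. The two terms balance when $a^3\asymp\Delta^2$.

**Marginal likelihoods.** Whenever the bounds above are polynomial, they also yield a fully polynomial randomized approximation scheme for $p(\mathbf x)$. This covers Bayes factors between such models, and predictions with missing data.

The reduction is standard annealing. Let $W(\alpha)$ be the normalizer of (1) divided by $\alpha^N$. The ratio $W((1+1/N)\alpha)/W(\alpha)$ is the posterior mean of $(1+1/N)^{-\#\{i:c_i\neq i\}}$, a quantity in $[e^{-1},1]$. Raising $\alpha$ preserves the hypotheses of both theorems. Finally, $1\le W(\alpha)/\prod_ip(x_i)\le L^N$, so polynomially many ratios suffice.

## 4 Hardness below the threshold

**Theorem 3.** *There are constants $c>0$ and $\Delta_0$ with the following property. Fix $\Delta\ge\Delta_0$, a uniform base measure on $K\ge2$ dishes, and a rational $0<\alpha\le cK\Delta^{2/3}$. Consider symmetric instances of weighted degree at most $\Delta$ and crowding at most $7$. Unless NP = RP, no randomized polynomial-time algorithm does either of the following on all such instances:*

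1. *sample from $\pi$ within total variation distance $1/4$;*
2. *approximate $p(\mathbf x)$ within a factor $\exp(cN/\Delta^{2/3})$, with probability $3/4$.*

*The hard instances use graph distance and a constant multiple of the window decay. For $K=2$ they are language models with missing words.*

The reduction represents a Boolean variable by a clique of missing words. The fraction of that clique using a given word can vary over a fixed subinterval of $(0,1)$ at a cost of order $a^2/\Delta$ in log probability. Observed words then test about $\Delta/a$ disjoint portions of the clique. Each test charges a constant for random fluctuations, and so favors nearly unanimous cliques. The tests prevail when $\Delta/a\gg a^2/\Delta$.

Theorems 1 and 3 combine as follows.

**Corollary 1.** *Fix $\kappa_0\ge7$ and $\Delta\ge\Delta_0$. Consider $K\ge2$ equally likely dishes, and symmetric distances with weighted degree at most $\Delta$ and crowding at most $\kappa_0$. If $\alpha\ge C\kappa_0^{1/3}K\Delta^{2/3}$, the Gibbs sampler started from self-links mixes in polynomial time on every data set. For rational $\alpha\le cK\Delta^{2/3}$, there is no polynomial-time approximate sampler for this class unless NP = RP.*

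## 5 Discussion

Within the class of Corollary 1, the link sampler is efficient wherever any algorithm can be, up to a constant factor in $\alpha$. The constants are large, so this is a statement about large neighborhoods. The hardness is worst-case and does not exclude fast mixing on particular data.

Some restriction on the base measure is necessary. A non-atomic base measure can be cut into $K$ parts of equal mass for any $K$. Likelihoods that are constant on the parts reproduce our model, so Theorem 3 then applies however large $\alpha$ is.

Two questions remain open. Without a bound on crowding, we locate the exponent only between $2/3$ and $3/4$. Our hard instances are networks, and the threshold for Euclidean or sequential distances may be lower, or absent.

## Appendix A: A formal analysis of the Gibbs sampler

We first prove a variance inequality for the dishes and then transfer it to the links.

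Fix a dish of mass $q$, and put $s=\alpha q\ge a$. For a set $S$ of customers, define

$$Z(S)=\sum_{\mathbf c:S\to S}s^{\#\{i:c_i=i\}}\,q^{\operatorname{cyc}(\mathbf c)}\prod_{i:c_i\ne i}f_{ic_i},$$

where $\operatorname{cyc}$ counts cycles of length at least two. Let $\theta_i$ be the dish of customer $i$, and let $S_k=\{i:\theta_i=k\}$. Every table contains exactly one self-link or cycle. Writing $Z_k$ for the function belonging to dish $k$, we obtain

$$\pi(\theta)\propto\prod_i\ell_i(\theta_i)\prod_kZ_k(S_k).\tag{2}$$

Given $\theta$, the links in different sets $S_k$ are independent, with probabilities proportional to the summands of $Z_k(S_k)$.

For $v,i,j\in S$, put

$$\rho_v=s+\sum_{j\in S}f_{vj},\qquad Q_{vj}=\frac{f_{vj}}{\rho_v},\qquad\omega_i=1+\sum_{v\in S}Q_{vi}.$$

Then $Q_{vj}\le1/a$, $\rho_v\le sL$ and $\omega_i\le\kappa$. For $i\ne j$, let

$$1+M_{ij}=e^{y_{ij}}=\frac{Z(S-i)\,Z(S-j)}{Z(S)\,Z(S-i-j)}.$$

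For $h\in\mathbb R^S$, with $\|\cdot\|$ the Euclidean norm, let

$$\mathcal H(h)=\|h\|^2+\sum_{i\ne j}M_{ij}h_ih_j-\sum_{i\ne j}\frac{M_{ij}^2}{1+M_{ij}}h_i^2 .$$

The sums are over ordered pairs. The form $\mathcal H$ does not depend on the likelihoods.

### A.1 General Distances

We start with an inequality for two variables.

**Proposition 1.** *Let $(X_1,X_2)$ have a positive law $\mu$ on a product of finite sets. Let $M>-1$ be a function for which $\nu=(1+M)\mu$ is a product measure. For a function $F$, put $U=F-\mathbb E[F\mid X_2]$ and $V=F-\mathbb E[F\mid X_1]$. Then, with expectations under $\mu$,*

$$\mathbb E[UV]\ge\mathbb E[MUV]-\frac12\,\mathbb E\Big[\frac{M^2}{1+M}(U^2+V^2)\Big].$$

*Proof.* Put $t=M/(1+M)$, $u=tU$ and $v=tV$. Since $\mu=(1-t)\nu$, inner products in $L^2(\nu)$ give

$$\mathbb E[(1-M)UV]=\langle(1-2t)U,V\rangle=\langle U-u,V-v\rangle-\langle u,v\rangle .$$

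The function $U-u$ is orthogonal to all functions of $X_2$, and $V-v$ is orthogonal to all functions of $X_1$. Let $\Pi$ project onto the orthogonal complement of the sums $g_1(X_1)+g_2(X_2)$. Because $\nu$ is a product and $\Pi U=\Pi V=\Pi F$,

$$\langle U-u,V-v\rangle=\langle\Pi F-\Pi u,\Pi F-\Pi v\rangle\ge-\tfrac14\|u-v\|_\nu^2 .$$

Hence $\mathbb E[(1-M)UV]\ge-\frac14\|u+v\|_\nu^2\ge-\frac12(\|u\|_\nu^2+\|v\|_\nu^2)$, which is the claim. ∎

**Proposition 2.** *Suppose $\gamma>0$ and $\mathcal H(h)\ge\gamma\|h\|^2$ for all dishes, sets $S$ and vectors $h$. Then every function $\Phi(\theta)$ satisfies*
$$\gamma\operatorname{Var}\Phi\le\sum_i\mathbb E\operatorname{Var}(\Phi\mid\theta_{-i}).$$

*Proof.* Let $h_i=\Phi-\mathbb E[\Phi\mid\theta_{-i}]$ and $\mathcal L\Phi=\sum_ih_i$. Condition on all dishes except $\theta_i$ and $\theta_j$. By (2), their law becomes a product if each outcome with $\theta_i=\theta_j$ is multiplied by the corresponding $1+M_{ij}$. Apply Proposition 1 with this multiplier, taking $M=0$ when the dishes differ. Summing over ordered pairs gives

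$$\mathbb E(\mathcal L\Phi)^2\ge\mathbb E\sum_k\mathcal H_{k,S_k}(h|_{S_k})\ge\gamma\sum_i\mathbb Eh_i^2=\gamma\,\mathbb E[\Phi\,\mathcal L\Phi].$$

Thus every nonzero eigenvalue of the positive semidefinite operator $\mathcal L$ is at least $\gamma$. The support of (2) is a product set, so the kernel of $\mathcal L$ consists of the constants. ∎

To estimate $\mathcal H$, write $Z(S)=Y(S)\prod_{v\in S}\rho_v$. Here $Y(S)$ is the mean of $q^{\operatorname{cyc}}$ under independent links with probabilities $Q_{vj}$ and self-link probabilities $s/\rho_v$. Expanding each factor $q=1-(1-q)$ shows that $Y(S)=\Xi(\mathbf 1)$, where

$$\Xi(z)=\sum_{\mathcal C}\prod_{\Gamma\in\mathcal C}\Big(-(1-q)\prod_{(u,v)\in\Gamma}z_uQ_{uv}\Big).$$

The sum is over collections of vertex-disjoint directed cycles of length at least two.

**Proposition 3.** *Let $\lambda=1/(2L)$. There are coefficients $b_n\ge0$, indexed by nonzero $n\in\mathbb Z_{\ge0}^S$, such that $-\log\Xi(z)=\sum_nb_nz^n$ on $[0,e^\lambda]^S$. With $|n|=\sum_vn_v$, they satisfy*

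$$\sum_nb_nn_ve^{\lambda|n|}\le\frac2a\quad(v\in S),\qquad\sum_nb_n\le\sum_{t\ge2}\frac{\operatorname{tr}Q^t}t.\tag{3}$$

*Proof.* For any finite graph, the formal series $-\log\sum_{I\text{ independent}}\prod_{\Gamma\in I}(-x_\Gamma)$ has nonnegative coefficients (Viennot, 1986; Scott and Sokal, 2005). Apply this to the intersection graph of the cycles. Each $b_n$ is then a polynomial in $1-q$ with nonnegative coefficients. With $Q$ held fixed, it is at most its value at $q=0$. At that value,

$$\Xi(z)=\det(I-\operatorname{diag}(z)Q),\qquad-\log\Xi(z)=\sum_{t\ge1}\frac{\operatorname{tr}(\operatorname{diag}(z)Q)^t}{t}.$$

This gives the second bound in (3). It also bounds the first sum by $\sum_{t\ge1}((e^\lambda Q)^t)_{vv}$.

Since $e^\lambda\le(1-\lambda)^{-1}$, we have $e^\lambda Q_{uv}\le f_{uv}/(\rho_u-s/2)$. The right side defines a killed Markov chain. At every step, its probability of jumping to $v$ is at most $2/s$ times its probability of being killed. It is killed only once, so it makes at most $2/s$ jumps to $v$ on average. This proves the first bound and the convergence of the series. ∎

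The next proposition is the main estimate.

**Proposition 4.** *If $a\ge16\max(L,\kappa)$, then*

$$\mathcal H(h)\ge\|(I-Q)h\|^2-\frac{122}a\sum_i\omega_i^2h_i^2.\tag{4}$$

*Moreover, $|y_{ij}|\le1/2$, $\sum_{j\ne i}|y_{ij}|\le5\kappa$ and $Y(S-i)\ge Y(S)/e$.*

*Proof.* For $i\ne j$, the factor $\prod_v\rho_v$ contributes

$$\log(1-Q_{ij})+\log(1-Q_{ji})+\sum_v\xi_v,\qquad\xi_v=\log\Big(1+\frac{Q_{vi}Q_{vj}}{1-Q_{vi}-Q_{vj}}\Big),$$

to $y_{ij}$. As $a\ge16$,

$$|\log(1-Q_{ij})+Q_{ij}|\le\frac{Q_{ij}}a,\qquad|\xi_v-Q_{vi}Q_{vj}|\le\frac3aQ_{vi}Q_{vj}.\tag{5}$$

Now consider $Y$. Deleting $i$ amounts to setting $z_i=0$ and $z_v=(1-Q_{vi})^{-1}$ for $v\neq i$. Deleting two customers is analogous. These values of $z_v$ are at most $e^{4/a}\le e^\lambda$. Define

$$\phi_i(n)=1[n_i=0]\prod_v(1-Q_{vi})^{-n_v},\qquad\phi_{ij}(n)=1[n_i=n_j=0]\prod_v(1-Q_{vi}-Q_{vj})^{-n_v}.$$

By Proposition 3, the contribution of $Y$ to $y_{ij}$ is

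$$\sum_nb_n(1-\phi_i-\phi_j+\phi_{ij})=\Lambda_{ij}+\sum_nb_n(\phi_{ij}-\phi_i\phi_j),$$

where

$$\Lambda_{ij}=\sum_nb_n(1-\phi_i)(1-\phi_j).$$

With its diagonal defined by the same formula, $\Lambda$ is positive semidefinite.

We have $\phi_i\phi_j=\phi_{ij}\exp(-\sum_vn_v\xi_v)$ and $\phi_{ij}\le e^{\lambda|n|}$. So (3) and (5) give

$$0\le\sum_nb_n(\phi_{ij}-\phi_i\phi_j)\le\frac2a\sum_v\xi_v\le\frac3a(Q^\top Q)_{ij}.$$

Putting $P=Q+Q^\top+Q^\top Q$, we conclude that

$$y_{ij}=-Q_{ij}-Q_{ji}+(Q^\top Q)_{ij}+\Lambda_{ij}+\varepsilon_{ij},\qquad|\varepsilon_{ij}|\le\frac6aP_{ij}.\tag{6}$$

The matrix $P$ is symmetric, with $P_{ij}\le2\omega_i/a$ and $\sum_jP_{ij}\le2\omega_i$.

To bound $\Lambda$, let $\sigma_i(n)=n_i+\sum_vn_vQ_{vi}$. Then

$$|1-\phi_i|\le\min(1,2\sigma_i)\,e^{2|n|/a},\qquad\sum_i\sigma_i\le2|n|,\qquad\sum_nb_n\sigma_ie^{\lambda|n|}\le\frac{2\omega_i}a .$$

The first inequality is clear if $n_i>0$. If $n_i=0$, it follows from $1\le\phi_i\le e^{2\sigma_i}$ and $\sigma_i\le|n|/a$. Using $4/a\le\lambda/2$ and $|n|\le\lambda^{-1}e^{\lambda|n|/2}$, we obtain

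$$|\Lambda_{ij}|\le\frac{4\omega_i}a,\qquad\sum_j|\Lambda_{ij}|\le8\sum_nb_n\sigma_i|n|e^{4|n|/a}\le\frac{16\omega_i}{\lambda a}\le2\omega_i .$$

Likewise $|\log Y(S-i)-\log Y(S)|\le\sum_nb_n|1-\phi_i|\le4\omega_i/a\le1$.

It now follows from (6) that

$$|y_{ij}|\le\frac{7\omega_i}a\le\frac12,\qquad\sum_{j\ne i}|y_{ij}|\le5\omega_i,\qquad\sum_{j\ne i}y_{ij}^2\le\frac{35\omega_i^2}a .$$

In this range $|M_{ij}-y_{ij}|\le y_{ij}^2$ and $M_{ij}^2/(1+M_{ij})\le2y_{ij}^2$. Therefore

$$\mathcal H(h)\ge\|h\|^2+\sum_{i\ne j}y_{ij}h_ih_j-\frac{105}a\sum_i\omega_i^2h_i^2 .$$

By (6), the first two terms sum to at least

$$\|(I-Q)h\|^2+h^\top\Lambda h-\sum_i\Big((Q^\top Q)_{ii}+\Lambda_{ii}+\frac{12\omega_i}a\Big)h_i^2 .$$

The coefficient in parentheses is at most $17\omega_i/a$, and $h^\top\Lambda h\ge0$. This proves (4). ∎

We now return from dishes to links.

**Proposition 5.** *Under the hypotheses of Propositions 2 and 4, every function $F(\mathbf c)$ satisfies*

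$$\operatorname{Var}F\le\Big(1+\frac{2Le^{2\kappa}}\gamma\Big)\,\mathbb E\operatorname{Var}(F\mid\theta).$$

*Proof.* Fix $\theta$, and let $A_i$ be the event that $i$ sits alone. If $S$ is the set of customers with the dish of $i$, then

$$p_i:=\pi(A_i\mid\theta)=\frac{sZ(S-i)}{Z(S)}=\frac s{\rho_i}\,\frac{Y(S-i)}{Y(S)}\prod_v(1-Q_{vi})\ge\frac{e^{1-2\kappa}}L .$$

Put $\chi_i=1_{A_i}/p_i$. For $i\neq j$, the conditional covariance of $\chi_i$ and $\chi_j$ is $e^{-y_{ij}}-1$ if their dishes agree, and zero otherwise. Bounding absolute row sums, the covariance matrix has norm at most $Le^{2\kappa-1}+10\kappa\le2Le^{2\kappa}$.

Let $\Phi(\theta)=\mathbb E[F\mid\theta]$. Cauchy–Schwarz gives

$$\sum_i\big(\mathbb E[F\mid\theta,A_i]-\Phi\big)^2=\sum_i\operatorname{Cov}(F,\chi_i\mid\theta)^2\le2Le^{2\kappa}\operatorname{Var}(F\mid\theta).$$

The quantity $\mathbb E[F\mid\theta,A_i]$ does not depend on $\theta_i$. So the mean of the left side is at least $\sum_i\mathbb E\operatorname{Var}(\Phi\mid\theta_{-i})$, which is at least $\gamma\operatorname{Var}\Phi$. The law of total variance completes the proof. ∎

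Since $\mathbb E\operatorname{Var}(F\mid\theta,\mathbf c_{-i})\le\mathbb E\operatorname{Var}(F\mid\mathbf c_{-i})$, two tasks remain. We must bound $(I-Q)^{-1}$, and we must prove a variance inequality for the links given the dishes.

### A.2 Sequential Distances

**Proposition 6.** *For sequential distances, a regular decay and $a\ge1$, we have $\kappa\le C\log2L$ and $\|(I-Q)^{-1}\|\le CL$.*

*Proof.* Rescale time so that $\tau=1$. A half-open unit interval contains at most $4\Delta+1$ customers. A member of $S$ with $p$ earlier members in its interval has a denominator of at least $a+p/4$ in the definition of $\kappa$. Hence

$$\kappa\le1+\sum_{l\ge0}4e^{-l}\sum_{0\le p\le4\Delta}\frac1{a+p/4}\le C\log2L .$$

Let $\beta=c/L\le1/2$, with $c$ small, and put $\tilde Q_{vj}=Q_{vj}e^{\beta(t_v-t_j)}$. We have

$$\sum_{j<v}f_{vj}(e^{\beta d_{vj}}-1)\le4\beta\sum_{j<v}d_{vj}e^{-d_{vj}/2}\le C\beta\Delta\le a/2 .$$

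Thus $\tilde Q$ defines a walk with decreasing indices. From $v$, each transition has probability at most $4/\rho_v$, and killing has probability at least $a/(2\rho_v)$.

Let $\tilde G=(I-\tilde Q)^{-1}$. Then $\sum_{j<v}\tilde G_{vj}^2$ is the expected number of common vertices, other than $v$, of two independent walks from $v$. Reveal the walks by always advancing one with the largest current index, and stop at the first killing. Each common vertex is found when the advancing walk lands on the other. At each step this is at most $8/a$ times as likely as killing. So $\sum_{j<v}\tilde G_{vj}^2\le8/a$.

For $G=(I-Q)^{-1}$ we have $G_{vj}=\tilde G_{vj}e^{-\beta(t_v-t_j)}$. By Cauchy–Schwarz,

$$\|(G-I)u\|^2\le\frac8a\sum_ju_j^2\sum_{v>j}e^{-2\beta(t_v-t_j)}\le\frac{C\Delta}{a\beta}\|u\|^2\le CL^2\|u\|^2 .\qquad∎$$

*Proof of Theorem 2.* Taking the constant in the hypothesis large makes $a$ exceed any fixed multiple of $L^2\log^22L$. Propositions 4 and 6 then give $\mathcal H(h)\ge\frac12\|(I-Q)h\|^2\ge cL^{-2}\|h\|^2$. There are no cycles, so the links are independent given $\theta$. The Efron–Stein inequality and Proposition 5 yield

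$$t_{\rm rel}\le N(1+CL^3e^{2\kappa})\le(2L)^CN.\qquad∎$$

### A.3 Symmetric Distances

**Proposition 7.** *For symmetric distances,*
$$\|h\|\le L\|(I-Q)h\|,\qquad\sum_i\omega_ih_i^2\le4L^2\|(I-Q)h\|^2.$$

*Proof.* The matrix $A=\operatorname{diag}(\rho)(I-Q)$ is symmetric, with

$$h^\top Ah=s\|h\|^2+\frac12\sum_{v,i}f_{vi}(h_v-h_i)^2 .$$

Hence $s\|h\|\le\|Ah\|\le sL\|(I-Q)h\|$. Using $h_i^2\le2h_v^2+2(h_v-h_i)^2$, we also get

$$\sum_i\omega_ih_i^2\le3\|h\|^2+\frac2s\sum_{v,i}f_{vi}(h_v-h_i)^2\le\frac4s\,h^\top Ah\le\frac4{s^2}\|Ah\|^2 .\qquad∎$$

For the links given the dishes, we use the following published result. Let $\mu$ be a positive law on the bases $B$ of a matroid of rank $r\ge2$. Suppose that for every independent set $I$ of size $r-2$, the quadratic form $\sum_{e<e'}\mu(I+e+e')z_ez_{e'}$ has at most one positive eigenvalue. Then $\mu$ is strongly log-concave (Brändén and Huh, 2020, Theorems 2.25 and 2.30). Its basis-exchange walk therefore has spectral gap at least $1/r$ (Anari et al., 2019, Theorem 1.1). That is, for every $\Psi$,

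$$\operatorname{Var}_\mu\Psi\le\sum_{|I|=r-1}\mu(B\supset I)\operatorname{Var}(\Psi\mid B\supset I).\tag{7}$$

**Proposition 8.** *For symmetric distances, let $\varpi$ be the law on $\mathbf c:S\to S$ proportional to the summands of $Z(S)$. With $r=|S|$,*

$$\operatorname{Var}_\varpi F\le18L^2r^2\sum_i\mathbb E_\varpi\operatorname{Var}(F\mid\mathbf c_{-i}).$$

*Proof.* We may assume $r\ge2$.

*Forgetting directions.* Form a multigraph on $S$ with one loop at each vertex and two parallel edges for each pair with $f_{ij}>0$. Represent a self-link by its loop, and two mutual links by both parallel edges. Represent any other link by one of its two edges, chosen by a fair coin.

The resulting set $B$ has exactly one cycle in each component. Such sets are the bases of the bicircular matroid. The probability of $B$ is proportional to a product with the following factors: $s$ for each loop, $f_{ij}/2$ for each other edge, $4q$ for each two-cycle, and $2q$ for each longer cycle. Given $B$, we recover $\mathbf c$ by orienting the longer cycles with independent fair coins.

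An independent set of size $r-2$ has exactly two tree components, $T_1$ and $T_2$. Absorb the edge weights into the variables $z_e$. Let $X_0$ be the sum of the variables of edges between $T_1$ and $T_2$. For $l=1,2$, let $X_l$ be the sum over the other unused edges meeting $T_l$, each multiplied by the factor $4q$ or $2q$ of any such cycle it closes. Up to a positive constant, the quadratic form is

$$(X_1+X_0)(X_2+X_0)-(1-q)X_0^2-q\sum(z_e-z_{e'})^2,$$

where the last sum is over parallel pairs between $T_1$ and $T_2$. The form is nonpositive on the hyperplane $X_1+X_0=0$. So it has at most one positive eigenvalue, and (7) applies.

*Restoring directions.* A *frame* consists of an undirected tree $T$ on a nonempty subset of $S$, together with links for the customers outside $T$ that avoid $T$. For $x\in T$ and $u\in S$, let $\mathbf c^{x,u}$ direct $T$ toward $x$ and set $c_x=u$. Let $\mathcal F$ be the set of these configurations, and put

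$$V(\mathcal F)=\min_t\sum_{\mathbf c\in\mathcal F}\varpi(\mathbf c)(F(\mathbf c)-t)^2 .$$

Apply (7) to $\Psi=\mathbb E[F\mid B]$. Given $B\supset I$, the orientation $o$ of the longer cycles of $I$ is independent of $B$. Jensen's inequality gives

$$\operatorname{Var}(\Psi\mid B\supset I)\le\mathbb E_o\operatorname{Var}(F\mid B\supset I,o).$$

The pair $(I,o)$ determines a frame, whose tree is the unique tree component of $I$, and forces $\mathbf c\in\mathcal F$. A given outcome $(\mathbf c,B)$ and frame arise from at most two sets $I$, because the endpoints of the deleted edge are determined. Hence $\operatorname{Var}\Psi\le2\sum V(\mathcal F)$, summed over frames.

By the Efron–Stein inequality, $\mathbb E\operatorname{Var}(F\mid B)$ is at most the sum of $\frac12\varpi(\mathbf c)(F(\mathbf c)-F(\mathbf c'))^2$ over unordered pairs that differ by reversing one cycle. Assign each pair to a frame by deleting an edge of that cycle. The pairs assigned to one frame are disjoint and lie in $\mathcal F$, so they contribute at most $V(\mathcal F)$. Thus

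$$\operatorname{Var}_\varpi F\le3\sum V(\mathcal F).\tag{8}$$

*Changing one link at a time.* Let $\partial_iF(\mathbf c)$ be $F(\mathbf c)$ minus its value after setting $c_i=i$. Put $\mathcal B=\sum_i\mathbb E_\varpi(\partial_iF)^2$. A self-link always has conditional probability at least $1/L$, so

$$\mathcal B\le L\sum_i\mathbb E_\varpi\operatorname{Var}(F\mid\mathbf c_{-i}).\tag{9}$$

Within a frame, symmetry makes $\varpi(\mathbf c^{x,x})$ independent of $x$. Also $\sum_u\varpi(\mathbf c^{x,u})\le L\varpi(\mathbf c^{x,x})$. For neighbors $x\sim y$ in $T$,

$$F(\mathbf c^{x,x})-F(\mathbf c^{y,y})=\partial_yF(\mathbf c^{x,x})-\partial_xF(\mathbf c^{y,y}).$$

Take $t=F(\mathbf c^{x_0,x_0})$ for any $x_0\in T$, and apply Cauchy–Schwarz along the paths of $T$. This gives

$$V(\mathcal F)\le2\sum_{x,u}\varpi(\mathbf c^{x,u})\big(\partial_xF(\mathbf c^{x,u})\big)^2+4Lr^2\sum_{(x,y):\,x\sim y}\varpi(\mathbf c^{x,x})\big(\partial_yF(\mathbf c^{x,x})\big)^2 .$$

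In each sum, the configuration and the differentiated customer determine the frame. Therefore $\sum V(\mathcal F)\le6Lr^2\mathcal B$. Combine this with (8) and (9). ∎

*Proof of Theorem 1.* The hypothesis implies $a\ge16\max(L,\kappa)$. By Propositions 4 and 7,

$$\mathcal H(h)\ge\Big(1-\frac{488\kappa L^2}a\Big)\|(I-Q)h\|^2\ge\frac{\|h\|^2}{2L^2}.$$

Proposition 5 gives $\operatorname{Var}F\le5L^3e^{2\kappa}\,\mathbb E\operatorname{Var}(F\mid\theta)$. Proposition 8 tensorizes over the dishes, with constant $18L^2N^2$. This proves the bound on $t_{\rm rel}$.

The first sufficient condition follows from $L^2\le2+2\Delta^2/a^2$ and $\kappa\le2\Delta$, valid for $a\ge1$. The second follows from $\kappa\le L$. ∎

## Appendix B: The hardness reduction

We prove Theorem 3.

**The source problem.** An *exactly-one constraint* is a triple of Boolean variables, with repetitions allowed, whose values must sum to one. For some constant $\eta>0$, it is NP-hard to distinguish satisfiable systems from systems in which every assignment violates at least an $\eta$ fraction of the constraints. This holds with at most six occurrences of each variable.

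To see this, start from the same gap statement for 3SAT with five occurrences per variable (Feige, 1998). Apply the standard reduction to the exactly-one problem of Schaefer (1978). For each variable $x$, introduce new variables $\bar x,p,p'$ and the constraints $(p,p,p')$ and $(x,\bar x,p)$. For each clause $l_1\vee l_2\vee l_3$, introduce four new variables and the constraints

$$(\bar l_1,u_1,u_2),\qquad(u_2,l_2,u_3),\qquad(u_3,u_4,\bar l_3).$$

These can be satisfied exactly when the clause is true. Each violated constraint accounts for at most five false clauses, so a constant gap survives.

Fix such a system with $J$ constraints, and hence at most $3J$ variables.

**The network.** Define the constant $\delta>0$ by

$$e^{-\delta}=1-\frac{1-e^{-1/128}}{128}.$$

Choose $\epsilon\le\delta\eta/26$ with $1/\epsilon$ an integer. Set

$$A=4/\epsilon,\qquad r=\big\lfloor(\Delta/(6A+5))^{1/3}\big\rfloor,\qquad m=r^2,\qquad R=Ar .$$

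A variable $u$ with $d_u$ occurrences receives a clique of $s_u=d_uRm$ *free* customers, divided into blocks of size $m$. Each constraint receives $R$ *cells*. A cell consists of three blocks, one from the clique of each entry of the constraint. Every block is used once.

For each cell, add $5m$ *witnesses*, each adjacent to exactly the $3m$ customers of that cell. The likelihoods are indicators. They force $2m$ of these witnesses to have dish 1 and the other $3m$ to have dish 2. Free customers may have either of these two dishes.

All degrees are at most $6Rm+5m\le\Delta$, and $N=8mRJ$. For small $c$ and large $\Delta$, we have $a=\alpha/K\le m$. Give every edge weight $a/m$. After scaling all link weights by $m/a$, edges have weight one and the weight $s$ of Appendix A equals $m$. We use this scaling from now on.

In the crowding sum of a free customer, its clique contributes at most $1$ and its witnesses at most $5$. The sum for a witness is at most $3$. So $\kappa\le7$.

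**The weight of a count vector.** Suppose that $n_u$ customers in clique $u$ have dish 1. A free customer with dish $k$ has $\rho=\beta_k+n$, where $n$ counts that dish in its clique, $\beta_1=3m-1$ and $\beta_2=4m-1$. Put

$$\psi_k(n)=\frac{(\beta_k+n)^ne^{-\beta_k-n}}{n!}.$$

This is a Poisson probability, so $\psi_k(n)\le1$. For $n\ge1$, the bounds $n!\le e\sqrt n(n/e)^n$ and $\log(1+x)\ge x-x^2/2$ give

$$\psi_k(n)\ge\frac{e^{-8m^2/n}}{e\sqrt n}.\tag{10}$$

If a cell has $m+X$ customers with dish 1, the product of $\rho$ over its witnesses is $(2m)^{2m}(3m)^{3m}e^{g(X)}$, where

$$g(X)=2m\log\Big(1+\frac X{2m}\Big)+3m\log\Big(1-\frac X{3m}\Big).$$

We have $g(0)=g'(0)=0$, and $-5/m\le g''\le-1/(4m)$ on $[-m,2m]$. Hence

$$-\frac{5X^2}{2m}\le g(X)\le-\frac{X^2}{8m}.\tag{11}$$

Summing the weights in (2) over all $\theta$ with counts $\mathbf n=(n_u)$ gives $W_0\,w(\mathbf n)$, where

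$$W_0=\big((2m)^{2m}(3m)^{3m}\big)^{RJ}\prod_us_u!\,e^{s_u+\beta_1+\beta_2},$$

$$w(\mathbf n)=\prod_u\psi_1(n_u)\psi_2(s_u-n_u)\;\mathbb E_{\mathbf n}\Big[Y(S_1)Y(S_2)\prod_{\text{cells}}e^{g(X)}\Big].\tag{12}$$

Here $\mathbb E_{\mathbf n}$ is the uniform average over dish assignments with these counts. The marginal likelihood is $W_0\sum_{\mathbf n}w(\mathbf n)$ divided by the explicit number $\prod_i(Km+\deg i)$.

**Cycles are negligible.** For either dish, $Q$ is similar to a symmetric matrix, and its eigenvalues have modulus at most $\Delta/(m+\Delta)$. By (3),

$$0\le-\log Y(S)\le\big(1+\log(1+\Delta)\big)\operatorname{tr}Q^2 .$$

Every edge has a free endpoint, and $\sum_v1/\rho_v\le1$ over the members of $S$ in any one clique. Thus

$$\operatorname{tr}Q^2\le2\kappa\sum_{v\in S\text{ free}}\frac1{\rho_v}\le42J .$$

Consequently, for every $\theta$,

$$e^{-CJ\log\Delta}\le Y(S_1)Y(S_2)\le1.\tag{13}$$

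**Satisfying assignments have large weight.** Given a satisfying assignment, take $n_u=(1-2\epsilon)s_u$ for true variables and $n_u=\epsilon s_u$ for false ones. These are integers. In every cell $\mathbb E_{\mathbf n}X=0$. Hypergeometric variances are at most binomial variances, so $\mathbb E_{\mathbf n}X^2\le4\epsilon m$. By (11), $\mathbb E_{\mathbf n}g(X)\ge-10\epsilon$.

Both dish counts in each clique are at least $\epsilon Rm$, and $16m/(\epsilon R)=\epsilon R$. Jensen's inequality in (12), together with (10) and (13), gives

$$\log w(\mathbf n)\ge-13\epsilon RJ-CJ\log\Delta\ge-\tfrac12\delta\eta RJ-CJ\log\Delta.\tag{14}$$

**Poor assignments have small weight.** Put $t_u=n_u/s_u$, and round $\mathbf n$ by declaring $u$ true when $t_u>1/2$. Call $\mathbf n$ *bad* if its rounding violates at least $\eta J$ constraints.

In (12), bound $\psi_k$ and $Y$ by one. Then replace $\mathbb E_{\mathbf n}$ by the law under which customers in clique $u$ independently take dish 1 with probability $t_u$. This costs a factor of at most $\prod_u(s_u+1)$, because $n_u$ is a mode of the resulting binomial distribution. The cells are now independent.

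Consider a cell of a violated constraint. If one of its three values $t_u$ lies in $[1/6,5/6]$, then $\operatorname{Var}X\ge m/8$. Otherwise $|\mathbb EX|\ge m/2$. In both cases $\mathbb EX^2\ge m/8\ge1$.

For a sum of independent Bernoulli variables, the fourth central moment is at most $3(\operatorname{Var}X)^2+\operatorname{Var}X$. It follows that

$$\mathbb EX^4\le8(\mathbb EX)^4+24(\operatorname{Var}X)^2+8\operatorname{Var}X\le32(\mathbb EX^2)^2 .$$

The Paley–Zygmund inequality gives $\mathbb P(X^2\ge m/16)\ge1/128$. By (11), $\mathbb Ee^{g(X)}\le e^{-\delta}$ for this cell. Every other cell contributes at most one. There are $\prod_u(s_u+1)$ count vectors, so

$$\log\sum_{\mathbf n\text{ bad}}w(\mathbf n)\le-\delta\eta RJ+CJ\log\Delta.\tag{15}$$

**Completing the proof.** Since $R\asymp\Delta^{1/3}$, we can choose $\Delta_0$ so that each error term in (14) and (15) is at most $\delta\eta RJ/10$. The two bounds then differ by at least

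$$0.3\,\delta\eta RJ\ge\frac{0.3\,\delta\eta}{8}\cdot\frac N{\Delta^{2/3}} .$$

If the system is satisfiable, (14) bounds $\sum_{\mathbf n}w(\mathbf n)$ from below. If every assignment violates at least $\eta J$ constraints, every count vector is bad, and (15) bounds this sum from above. For small enough $c$, an approximation to $p(\mathbf x)$ as in part 2 distinguishes the two cases. This would put NP inside BPP, and hence give NP = RP.

For part 1, run the supposed sampler, draw the dishes given its links, and round the counts. If the system is satisfiable, the posterior probability of a bad count vector is at most $e^{-0.3\delta\eta RJ}\le1/4$. We therefore obtain, with probability at least $1/2$, an assignment violating fewer than $\eta J$ constraints. In the other case no such assignment exists. Checking the assignment decides the gap problem with one-sided error, so NP = RP. ∎
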